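\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{question}{Question}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\LL}{\mathbb{L}^\infty}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\pp}{\mathcal{P}}
\newcommand{\tp}{\widetilde{\mathcal{P}}}
\newcommand{\q}{\mathcal{Q}}
\newcommand{\f}{\mathcal{F}}
\newcommand{\g}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\he}{\mathcal{H}}
\newcommand{\ca}{\mathrm{ca}}
\newcommand{\co}{\mathrm{co}}
\newcommand{\sconv}{\mathrm{co}_{\sigma}}
\newcommand{\compl}[1]{#1^{\mathsf{c}}}

\title[The $L^1$-$L^\infty$ duality by halving]{Can the $L^1$-$L^\infty$ duality for Hahn-localizable models be proved by halving?}
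\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Klein and K\"ostenberger proved that $\LL(\pp)$ is the dual of $\ca(\pp)$ for every convex, Hahn-localizable family $\pp$ of probability measures. For convex, pre-Hahn-localizable families with pairwise disjoint supports, they obtained this duality on a minimal extension of the $\sigma$-algebra. We give short proofs of both results under the same assumptions. Every functional on $\ca(\pp)$ has a Hahn decomposition. If its norm is at most one, subtracting half of the associated sign function leaves a functional of norm at most one half, and iteration gives the representing function as a uniformly convergent series. No local representing functions are constructed or glued. For disjoint supports, the Hahn-extension lies inside the $\pp$-completion of the original $\sigma$-algebra. This inclusion replaces both the construction of the extended measures and the proof of minimality.
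\end{abstract}

\maketitle

\section{Introduction}

Let $\pp$ be a convex family of probability measures on $(\Omega,\f)$. Integration pairs the space $\LL(\pp)$ of quasi-surely bounded functions with the space $\ca(\pp)$ of finite signed measures dominated by some member of $\pp$. For a single measure this pairing gives an isometric identification
\begin{equation}\label{eq:goal}
  \ca(\pp)'\simeq\LL(\pp),
\end{equation}
whereas for a non-dominated family there may be too few measurable functions.

The main result of Klein and K\"ostenberger \cite{KK} has three parts. First, \eqref{eq:goal} holds if $\pp$ is Hahn-localizable \cite[Theorem 4]{KK}. Second, if $\pp$ is pre-Hahn-localizable with pairwise disjoint supports, then \eqref{eq:goal} holds once $\f$ is enlarged to its Hahn-extension \cite[Theorem 25]{KK}. Third, in that case the completed Hahn-extension is the smallest complete extension on which $\LL$ is a dual space \cite[Proposition 26, Corollary 27]{KK}.

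Hahn-localizability is an assumption about sets, and \eqref{eq:goal} is a statement about functions. The usual passage from one to the other represents a functional on each piece of the model and then assembles uncountably many functions into one. This suggests the following question.

\begin{question}\label{q}
Can the representing function be built directly from sets, without representing the functional locally first?
\end{question}

It can. Hahn-localizability provides, for each functional $\varphi$, one measurable set on which $\varphi$ is positive and off which it is negative. Let $s$ be $1$ on this set and $-1$ elsewhere, and let $l(s)$ be integration of $s$. Then
\begin{equation}\label{eq:halving}
  \|\varphi\|\le1\quad\Longrightarrow\quad\|2\varphi-l(s)\|\le1,
\end{equation}
essentially because $t\mapsto2t-1$ maps $[0,1]$ into $[-1,1]$. Repeating this step represents $\varphi$ by a series $\sum_n2^{-n}s_n$. Its sum is visibly measurable and bounded by one, so the isometry is proved together with the surjectivity. We prove the first part of the result in this way, and derive the other two from an inclusion of $\sigma$-algebras.

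\subsection{Related Work and Contribution}

The three statements above and the notions in them are due to \cite{KK}. The contribution of this note is their proof.

For one possibly infinite measure, the connection between localizability and the $L^1$-$L^\infty$ duality goes back to Segal \cite{segal}. The relation between decomposition and representation theorems in that setting is also classical, see Kelley \cite{kelley}. The proof of \eqref{eq:goal} in \cite{KK} follows the same plan as the one in Fremlin \cite[243G]{fremlin}. It applies the classical duality on every support, takes essential suprema of all rational level sets, recovers a function from them, and compares this function with the local ones off exceptional sets. It also uses lemmas on sums of singular measures and on boundedness of the resulting function, and quotes the isometry from elsewhere.

The closest proof we know is that of Blecher, Goldstein and Labuschagne \cite[Theorem 2.3]{BGL} for a localizable measure. They too use localizability only for sets and then approximate in norm. They embed $L^\infty$ isometrically into an $\ell^\infty$-sum over pieces of finite measure and show that the range is closed and dense. They then combine the duality on each piece with that of $\ell^1$-sums, and transport the result back from an auxiliary measure space. To obtain \eqref{eq:goal} from their theorem or from Fremlin's, one must in addition construct a localizable measure from $\pp$ and embed $\ca(\pp)$ densely in its $L^1$ space.

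The proof given here needs no duality theorem on the pieces, no gluing of functions, no direct sums, no auxiliary measure space and no separate computation of the norm. Beyond elementary integration, it uses only the Hahn--Jordan decomposition and the Radon--Nikodym theorem for a single finite measure. The iteration is the successive approximation familiar from the Tietze extension theorem and the open mapping theorem, see \cite{grabiner}.

For the second and third part, \cite{KK} constructs the extended measures by hand, checks their variation and absolute continuity, and deduces minimality from a Dedekind completeness theorem of Liebrich, Maggis and Svindland \cite[Theorem 5.3]{LMS}. We observe instead that the Hahn-extension is contained in the $\pp$-completion of $\f$. The extended measures are therefore ordinary completions, and the minimality statement holds without any assumption on a predual. The underlying fact, that pasting along disjoint supports preserves measurability in the completion, appears in Cohen \cite[Lemma 3 and proof of Theorem 3]{cohen}. The proof of minimality in \cite{KK} gives slightly more than its statement, and we recover this as well, by an intersection argument for balls in the spirit of Nachbin \cite{nachbin}.

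\subsection{Organisation}

Section \ref{sec:prelim} fixes notation and lists the classical facts we use. The duality is proved in Section \ref{sec:loc}. Section \ref{sec:ext} treats the Hahn-extension and its minimality. No result of \cite{KK} is used in the proofs.

\section{Preliminaries and Notation}\label{sec:prelim}

A \emph{model} $(\Omega,\f,\pp)$ is a measurable space with a non-empty family of probability measures. A set is \emph{polar} if it lies in some $N\in\f$ with $P(N)=0$ for all $P\in\pp$, and \emph{quasi-surely} (q.s.) means off a polar set. The space $\LL(\pp)=\LL(\f,\pp)$ consists of the q.s.\ bounded real measurable functions modulo q.s.\ equality, normed by the least q.s.\ bound.

We write $\ca(\pp)=\ca(\f,\pp)$ for the set of finite signed measures $\mu$ with $|\mu|\ll P$ for some $P\in\pp$, and put $\|\mu\|=|\mu|(\Omega)$. For convex $\pp$ this is a normed space. Dual spaces carry a prime, and $\simeq$ denotes isometric isomorphism. The sets of finite and of countable convex combinations from $\pp$ are $\co(\pp)$ and $\sconv(\pp)$. The relation $\pp\lll\q$ means that each $P\in\pp$ satisfies $P\ll Q$ for some $Q\in\q$.

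The measure $A\mapsto\int_Af\,d\mu$ is denoted by $f\mu$. A \emph{sign} is a measurable function $s\colon\Omega\to\{-1,1\}$. For a sign, $\|s\mu\|=\|\mu\|$ and $s(s\mu)=\mu$. We use two classical theorems about a finite signed measure $\mu$.
\begin{itemize}
\item \emph{Hahn--Jordan.} There is $E\in\f$ with $\mu(A\cap E)\ge0\ge\mu(A\setminus E)$ for all $A\in\f$. The measures $\mu^+=\ind_E\mu$ and $\mu^-=-\ind_{\compl{E}}\mu$ satisfy $\mu=\mu^+-\mu^-$ and $\|\mu\|=\|\mu^+\|+\|\mu^-\|$.
\item \emph{Radon--Nikodym.} If $|\mu|\ll P$ for a probability measure $P$, then $\mu=hP$ with $h\in L^1(P)$ and $\|\mu\|=\int|h|\,dP$. If $\mu\ge0$, one can take $h\ge0$.
\end{itemize}

Let $\f^P$ be the completion of $\f$ under $P$, and let $\f^{\pp}=\bigcap_{P\in\pp}\f^P$ be the \emph{$\pp$-completion}. The model is \emph{complete} if $\f=\f^{\pp}$. Note that $Q\ll P$ implies $\f^P\subseteq\f^Q$. We need the basic properties of the completion of one measure:
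\begin{itemize}
\item[(C)] If $\A$ is a $\sigma$-algebra with $\f\subseteq\A\subseteq\f^P$, then $P$ extends uniquely to a probability measure on $\A$. Every null set in $\A$ lies in a null set from $\f$, every $\A$-measurable function is a.s.\ equal to an $\f$-measurable one, and $\A^P=\f^P$.
\end{itemize}
We keep the letter $P$ for this extension.

\section{Hahn-localizability and the duality}\label{sec:loc}

We first state the definition from \cite{KK} and the theorem. The proof follows in Section \ref{sec:proof}.

\begin{definition}\label{def:loc}
A \emph{localization} of $\pp$ is a family $\q$ of probability measures on $\f$, together with \emph{supports} $S_Q\in\f$, such that
\[
  Q(S_R)=\delta_{QR}\quad(Q,R\in\q)\qquad\text{and}\qquad\q\lll\pp\lll\sconv(\q).
\]
If a localization exists, $\pp$ is \emph{pre-Hahn-localizable}. It is \emph{Hahn-localizable} if, moreover, for all measurable $E_Q\subseteq S_Q$, $Q\in\q$, some $E\in\f$ has these two properties:
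\begin{enumerate}
\item[(a)] $Q(E_Q\setminus E)=0$ for all $Q\in\q$;
\item[(b)] whenever $F\in\f$ satisfies $Q(E_Q\setminus F)=0$ for all $Q\in\q$, also $Q(E\setminus F)=0$ for all $Q\in\q$.
\end{enumerate}
\end{definition}

In this section the supports may overlap, and $\pp$ need not be $\sigma$-convex.

\begin{theorem}\label{thm:duality}
If $\pp$ is convex and Hahn-localizable, then
\[
  l\colon\LL(\pp)\to\ca(\pp)',\qquad l(f)(\mu)=\int f\,d\mu,
\]
is an isometric isomorphism.
\end{theorem}

Passing from $\pp$ to $\co(\pp)$ preserves both the polar sets and the localization. So the theorem gives $\ca(\co(\pp))'\simeq\LL(\pp)$ for every Hahn-localizable $\pp$, which is \cite[Corollary 5]{KK}.

\subsection{Proof of Theorem \ref{thm:duality}}\label{sec:proof}

The first lemma rephrases the definition. Its short argument also occurs in \cite{KK}.

\begin{lemma}\label{lem:sets}
A localization satisfies the condition of Hahn-localizability if and only if
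\begin{equation}\label{eq:G}
  \text{for all }(E_Q)_{Q\in\q}\text{ in }\f\text{ there is }E\in\f\text{ with }Q(E\triangle E_Q)=0\text{ for all }Q\in\q.
\end{equation}
\end{lemma}

\begin{proof}
A set $E$ as in \eqref{eq:G} clearly satisfies (a) and (b). Conversely, we may replace $E_Q$ by $E_Q\cap S_Q$ and take $E$ with (a) and (b). Fix $R\in\q$ and let $F=E_R\cup\compl{S_R}$. This set contains $E_R$ and has full measure for each $Q\ne R$. Hence (b) gives $R(E\setminus E_R)=R(E\setminus F)=0$, while (a) gives $R(E_R\setminus E)=0$.
\end{proof}

The second lemma is the Hahn decomposition of a functional.

\begin{lemma}\label{lem:hahn}
Let $\pp$ be convex and Hahn-localizable. For every $\varphi\in\ca(\pp)'$ there is a sign $s$ such that $\varphi(s\mu)\ge0$ for all non-negative $\mu\in\ca(\pp)$.
\end{lemma}

\begin{proof}
For $Q\in\q$ and $A\in\f$ we have $\ind_AQ\in\ca(\pp)$, because $\q\lll\pp$. The set function $\nu_Q(A)=\varphi(\ind_AQ)$ is additive and $|\nu_Q(A)|\le\|\varphi\|Q(A)$, so it is a finite signed measure vanishing on the $Q$-null sets. Let $E_Q$ be the positive set of a Hahn decomposition of $\nu_Q$, take $E$ from \eqref{eq:G}, and put $s=\ind_E-\ind_{\compl{E}}$. Then
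\[
  \varphi(s\ind_AQ)=\nu_Q(A\cap E_Q)-\nu_Q(A\setminus E_Q)\ge0\qquad(A\in\f,\ Q\in\q).
\]

Now let $0\le\mu\in\ca(\pp)$. Since $\pp\lll\sconv(\q)$, the measure $\mu$ has a density $h\ge0$ with respect to some $\sum_k\lambda_kQ_k\in\sconv(\q)$. Take simple functions $0\le h_n\uparrow h$ and set $\mu_n=\sum_{k\le n}\lambda_kh_nQ_k\le\mu$. By linearity $\varphi(s\mu_n)\ge0$, and by monotone convergence $\|s\mu-s\mu_n\|=\mu(\Omega)-\mu_n(\Omega)\to0$. Thus $\varphi(s\mu)\ge0$.
\end{proof}

\begin{proof}[Proof (Theorem \ref{thm:duality})]
The map $l$ is a linear contraction. It is injective, since $l(f)(fP)=\int f^2\,dP$ for all $P\in\pp$. It therefore suffices to write each $\varphi\in\ca(\pp)'$ with $\|\varphi\|\le1$ as $l(g)$ with $|g|\le1$.

Take $s$ from Lemma \ref{lem:hahn} and let $\psi=2\varphi-l(s)$. For $\mu\ge0$ we have $0\le\varphi(s\mu)\le\|\mu\|$, and so
\[
  |\psi(s\mu)|=\bigl|2\varphi(s\mu)-\|\mu\|\bigr|\le\|\mu\|.
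\]
The Jordan decomposition extends the bound $|\psi(s\mu)|\le\|\mu\|$ to all $\mu\in\ca(\pp)$. Replacing $\mu$ by $s\mu$ gives $\|\psi\|\le1$, which is \eqref{eq:halving}.

Starting from $\varphi_0=\varphi$, we can thus choose signs $s_1,s_2,\dots$ such that each $\varphi_n=2\varphi_{n-1}-l(s_n)$ has norm at most one. By induction,
\[
  \varphi=l\Bigl(\sum_{k=1}^n2^{-k}s_k\Bigr)+2^{-n}\varphi_n.
\]
The sums converge uniformly to a measurable $g$ with $|g|\le1$, and $\varphi=l(g)$.
\end{proof}

\section{Hahn Extension}\label{sec:ext}

The following example, found in \cite[Example 1]{cohen} and \cite[Example 20]{KK} up to minor changes, shows where to look for the sets that are missing when \eqref{eq:G} fails.

\begin{example}
Let $\f$ be the Borel $\sigma$-algebra of $[0,1]$, let $\q$ consist of all Dirac measures, and let $\pp=\co(\q)$. Condition \eqref{eq:G} asks that every subset of $[0,1]$ be measurable. This fails for $\f$. It holds for $\f^{\pp}$, because each $P\in\pp$ lives on a finite set.
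\end{example}

As in \cite[Section 4]{KK}, we now fix a localization with pairwise disjoint supports. The \emph{Hahn-extension} of $\f$ is
\[
  \he=\sigma\Bigl(\f\cup\Bigl\{\bigcup_{Q\in\q}E_Q\Bigm|E_Q\in\f,\ E_Q\subseteq S_Q\Bigr\}\Bigr).
\]
The case $\A=\he$ of the next theorem is \cite[Lemma 24 and Theorem 25]{KK}.

\begin{theorem}\label{thm:ext}
Let $\pp$ be convex and pre-Hahn-localizable with pairwise disjoint supports. Then $\he\subseteq\f^{\pp}$. Moreover, for every $\sigma$-algebra $\A$ with $\he\subseteq\A\subseteq\f^{\pp}$:
\begin{enumerate}
\item restriction to $\f$ is an isometric isomorphism $\ca(\A,\pp)\to\ca(\f,\pp)$;
\item $(\Omega,\A,\pp)$ is Hahn-localizable, with the same localization and supports;
\item $\ca(\f,\pp)'\simeq\LL(\A,\pp)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $P\in\pp$, say $P\ll\sum_k\lambda_kQ_k$ with all $\lambda_k>0$. Then $T=\bigcup_kS_{Q_k}$ has $P(T)=1$. For a generator $U=\bigcup_QE_Q$ of $\he$, disjointness gives $U\cap T=\bigcup_kE_{Q_k}\in\f$. Hence $U\in\f^P$, and $\he\subseteq\f^{\pp}$ follows.

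(1) By (C), every $P\in\pp$ extends uniquely to $\A$, and uniqueness shows that the extended family is convex. By (C) and the Radon--Nikodym theorem, both spaces consist of the measures $hP$ with $P\in\pp$ and $h\in L^1(\f,P)$. In both, the norm of $hP$ is $\int|h|\,dP$.

(2) Each $Q\in\q$ has the form $hP$ with $P\in\pp$. So $\A\subseteq\f^Q$, and $\q\lll\pp$ remains true on $\A$. Next let $P\ll\sum_k\lambda_kQ_k$ on $\f$, as above. A set in $\A$ that is null for every $Q_k$ lies in $Q_k$-null sets $N_k\in\f$, and hence in the $P$-null set $\bigcap_kN_k$. Thus $\pp\lll\sconv(\q)$ on $\A$ as well.

It remains to check \eqref{eq:G} on $\A$. Given $E_Q\in\A\subseteq\f^Q$, choose $F_Q\in\f$ with $F_Q\subseteq S_Q$ and $Q(E_Q\triangle F_Q)=0$. Then $E=\bigcup_QF_Q\in\he$ satisfies $E\cap S_Q=F_Q$, so $Q(E\triangle E_Q)=0$ for all $Q$.

(3) Apply Theorem \ref{thm:duality} to $(\Omega,\A,\pp)$ and use (1).
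\end{proof}

\begin{remark}
The extension of $\mu=hP$ in (1) is carried by countably many of the disjoint supports. Its value at $A$ is therefore the sum of its values at the sets $A\cap S_Q$. So on $\he$ it is the measure $\mu^{\q}$ defined in \cite[Theorem 22]{KK}.
\end{remark}

\subsection{Minimality and Uniqueness}

An \emph{extension} of $(\Omega,\f,\pp)$ is a model $(\Omega,\g,\tp)$ with $\f\subseteq\g$ and $\{\widetilde P|_{\f}\mid\widetilde P\in\tp\}=\pp$. The following corollary contains \cite[Proposition 26 and Corollary 27]{KK}.

\begin{corollary}\label{cor:min}
Let $\pp$ be convex and pre-Hahn-localizable with pairwise disjoint supports. Then every extension $(\Omega,\g,\tp)$ satisfies
\[
  \he\subseteq\he^{\pp}=\f^{\pp}\subseteq\g^{\tp}.
\]
In particular, $\he^{\pp}$ is the same for all localizations with disjoint supports, and it is the smallest complete extension on which $\LL$ is the dual of a normed space.
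\end{corollary}

\begin{proof}
By (C), $\A^{\pp}=\f^{\pp}$ whenever $\f\subseteq\A\subseteq\f^{\pp}$. Taking $\A=\he$ gives the equality, and taking $\A=\f^{\pp}$ shows that $\f^{\pp}$ is complete. If $\widetilde P$ extends $P$, then $\f^P\subseteq\g^{\widetilde P}$, which gives the last inclusion. Finally, $\LL(\f^{\pp},\pp)$ is a dual space by Theorem \ref{thm:ext}.
\end{proof}

This finishes the proof of the three statements from the introduction. When $\LL(\g,\tp)$ is a dual space, the argument in \cite[Section 4.1]{KK} also shows that a set in $\he$ has one version in $\g$ that serves all measures at once. This refinement follows directly from the Banach--Alaoglu theorem, which says that closed balls in the dual of a normed space are weak* compact.

\begin{proposition}\label{prop:balls}
Let $\pp$ be pre-Hahn-localizable, and let $(\Omega,\g,\tp)$ be an extension with $\LL(\g,\tp)\simeq X'$ for a normed space $X$. For every $A\in\f^{\pp}$ there is $G\in\g$ such that $A\triangle G$ is $\widetilde P$-null for all $\widetilde P\in\tp$.
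\end{proposition}

\begin{proof}
Since $A\in\f^Q$, there is $T_Q\in\f$ with $T_Q\subseteq S_Q$, $Q(T_Q)=1$ and $A\cap T_Q\in\f$. Put $u_Q=\ind_{T_Q\cap A}-\ind_{T_Q\setminus A}$. For $Q\ne R$ the set $T_Q\cap T_R$ is null for all members of $\q$, and hence polar. Consequently, for finite $J\subseteq\q$,
\[
  \Bigl\|\sum_{R\in J}u_R-2u_Q\Bigr\|\le1\qquad(Q\in J).
\]
So any finitely many of the closed balls with centres $2u_Q$ and radius one have a common point. By compactness, some $f\in\LL(\g,\tp)$ lies in all of them. For each $Q$ we then have $f\ge1$ q.s.\ on $T_Q\cap A$ and $f\le-1$ q.s.\ on $T_Q\setminus A$. Thus $G=\{f>0\}$ agrees with $A$ q.s.\ on each $T_Q$. Every $\widetilde P$ is carried by countably many $T_Q$, because $\pp\lll\sconv(\q)$, and the claim follows.
\end{proof}

\subsection{A non-example}

Disjointness of the supports is a standing assumption in \cite[Section 4]{KK}, although it is not repeated in the minimality statement there. It cannot be dropped from that statement.

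Let $\Omega=[0,1]\cup[2,3]$, and let $\f$ consist of the sets whose trace on $[0,1]$ is Borel. Let $\q$ consist of Lebesgue measure $\lambda$ on $[0,1]$ and the Dirac measures $\delta_x$, $x\in[2,3]$, and put $\pp=\co(\q)$. Choose the overlapping supports $S_\lambda=[0,1]$ and $S_{\delta_x}=\{x-2,x\}$. Condition \eqref{eq:G} holds with
\[
  E=(E_\lambda\cap[0,1])\cup\{x\in[2,3]\mid x\in E_{\delta_x}\},
\]
so $\LL(\f,\pp)$ is already a dual space. However, the $\sigma$-algebra $\he$ formed with these supports contains every subset of $[0,1]$, and is therefore not contained in $\f^{\pp}\subseteq\f^\lambda$.

\end{document}
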